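# Cyclic Primal-Dual Coordinate Updates with a Fixed Step Size: A Hidden Objective and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual splitting turns the convex problem $\min_x g(x)+h(x)+f(Ax)$ into a nonexpansive fixed-point problem, which can be solved by updating the coordinates cyclically. Chow, Wu and Yin proved convergence with step sizes that decay to zero, and conjectured that a fixed step size is enough.

We prove the conjecture for every finite-dimensional problem with smooth $g$ and separable $f,h$. A step size that depends only on the scaled matrix $A$ works for all such functions and all orderings. No strong convexity, error bound or uniqueness is assumed. The iterates have finite length, and the running-minimal squared residual is $o(1/k^2)$, compared with the earlier $o(1/\sqrt k)$.

The proof shows that the primal-dual residual is the gradient of a hidden objective function, up to a relative error below one. The cyclic algorithm decreases this function in every epoch. Examples show that the conjecture fails in infinite dimensions, and that without separability no step size depending only on $A$ can work.

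## 1. Introduction

Coordinate descent can stall when a nonsmooth term or a constraint couples the variables. One remedy is to apply coordinate updates to the primal-dual operator of Chambolle and Pock [3], Condat [7] and Vũ [21]. If the coordinates are sampled independently, such methods converge with a fixed step size [6, 10, 15].

Cyclic selection is much less understood. Chow, Wu and Yin [5] proved convergence for any nonexpansive operator with step sizes $k^{-1/2}$, a condition later relaxed in [14]. For a fixed step size they needed quasi-strong monotonicity, which forces a unique solution. Their experiments nevertheless converged with fixed step sizes, and they conjectured that this always suffices for operators obtained from the primal-dual method.

Two other lines of work come close to this question. The cyclic methods of [19, 22] solve monotone problems without vanishing step sizes, but they change the algorithm by adding extrapolation. The direct cyclic extension of ADMM can diverge [4], and Hong and Luo [12] restore convergence with a small dual step size. Their result requires an error bound, and their step size depends on its constant.

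The difficulty is that a cyclic epoch equals a full update plus an error proportional to the residual. This error can increase the distance to a solution at first order in the residual, whereas nonexpansiveness guarantees a decrease only at second order. We therefore replace the distance by a different function.

### 1.1. Problem formulation

Given $A\in\mathbb R^{p\times n}$, consider
$$\operatorname*{minimize}_{x\in\mathbb R^n}\ g(x)+h(x)+f(Ax).\tag{1}$$
Let $z=(x,s)\in\mathbb R^N$, where $N=n+p$. The primal-dual operator $Tz=(x^+,s^+)$ is
$$x^+=\operatorname{prox}_{\eta h}\big(x-\eta(\nabla g(x)+A^\top s)\big),\qquad s^+=\operatorname{prox}_{\gamma f^*}\big(s+\gamma A(2x^+-x)\big).\tag{2}$$
The residual is $S=I-T$, and its zero set $\operatorname{zer}(S)$ consists of the primal-dual solutions of (1).

Dividing $x$ by $\sqrt\eta$ and $s$ by $\sqrt\gamma$ replaces $A$ by $\sqrt{\eta\gamma}A$ and commutes with coordinate updates. Hence **we take $\eta=\gamma=1$**. Diagonal step size matrices are absorbed in the same way. We write $|\cdot|$ for the Euclidean and spectral norms.

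**Assumption 1.**

1. $g$ is convex with an $L$-Lipschitz gradient.
2. $f$ and $h$ are *separable*, that is, sums of closed proper convex functions of single scalar coordinates.
3. $|A|<1$ and $L/2+|A|^2\le1$.
4. $\operatorname{zer}(S)$ is nonempty.

Separability is the usual condition that makes coordinate updates cheap [15], and item 3 is the standard restriction on $\eta,\gamma$ [7]. Assumption 1 is in force throughout Sections 2 and 3.

Let $\chi$ be the largest value of $|A_{\mathcal{IJ}}^{-1}|$ over the nonsingular square submatrices of $A$, with $\chi=0$ if $A=0$. If $z$ is partitioned into $m$ blocks, set
$$K=2+4\chi,\qquad \rho=\sqrt{1-K^{-2}},\qquad \kappa=\frac{1+|A|}{1-|A|},\qquad \bar\alpha=\frac1{4\kappa K\sqrt m}.$$

### 1.2. Contributions

1. We construct a function $\Psi\ge0$, vanishing exactly on $\operatorname{zer}(S)$, with $\|\nabla\Psi-S\|\le\rho\|S\|$ almost everywhere in the primal-dual metric (Theorem 3.3). The constant $\rho<1$ does not depend on $f,g,h$.

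2. With any fixed step size $\alpha\le\bar\alpha$, each epoch decreases $\Psi$ and the residuals are square summable (Theorem 3.5). With the same step size, the iterates converge and have finite length whenever $g$ is a sum of smooth convex functions of linear forms (Theorem 3.8). This includes $g=0$, convex quadratics and the logistic loss.

3. For arbitrary smooth convex $g$, a smaller fixed step size, again depending only on $A$, gives convergence with total length at most $C(A)\operatorname{dist}(z^0,\operatorname{zer}(S))$ (Theorem 3.10). This proves the conjecture of [5] under Assumption 1. Our bound on this smaller step size is of qualitative interest only.

4. The order $1/\chi$ in $\bar\alpha$ cannot be improved. Neither separability nor finite dimension can be dropped from these theorems (Section 4.2).

### 1.3. Algorithm

Partition the $N$ coordinates into $m$ nonempty blocks in any way. Let $S_iz$ agree with $Sz$ on block $i$ and be zero elsewhere. We study the algorithm of [5] without modification.

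> **Algorithm 1.** Given $z^0$ and $\alpha>0$, for $k=0,1,\dots$:
>
> 1. Choose any permutation $(i_1,\dots,i_m)$ of the blocks and set $y^0=z^k$.
> 2. For $j=1,\dots,m$, set $y^j=y^{j-1}-\alpha S_{i_j}y^{j-1}$.
> 3. Set $z^{k+1}=y^m$.

The permutations may be fixed, shuffled, or chosen by an adversary. Our results hold for every realization.

### 1.4. Organization

Section 2 collects facts about the primal-dual operator and about closed curves. Section 3 constructs the hidden objective and proves convergence. Section 4 gives applications and divergent examples, and Section 5 concludes.

## 2. Background

### 2.1. Notation and preliminaries

Define
$$M=\begin{pmatrix}I&-A^\top\\-A&I\end{pmatrix},\qquad W=\begin{pmatrix}0&A^\top\\-A&0\end{pmatrix},\qquad \Phi(z)=h(x)+f^*(s),\qquad F=\partial\Phi+W.$$
The operator $F$ is monotone, and the eigenvalues of $M$ lie in $[1-|A|,1+|A|]$. We write $\langle a,b\rangle=a^\top Mb$ and $\|a\|^2=\langle a,a\rangle$. Distances in $\mathbb R^N$ use this norm. The optimality conditions of (2) are
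$$Uz:=MSz-(\nabla g(x),0)\in F(Tz).\tag{3}$$

**Lemma 2.1.** *Let $\Delta z,\Delta v,\Delta u$ be the differences of $z,Sz,Uz$ at two points. Then*
$$\|\Delta v\|^2+\Delta u^\top M^{-1}\Delta u\le2\langle\Delta v,\Delta z\rangle.\tag{4}$$

*Proof.* Let $q=M\Delta v-\Delta u$, which is the difference of $(\nabla g(x),0)$. The upper left block of $M^{-1}$ is $(I-A^\top A)^{-1}$. The Baillon–Haddad inequality $|q|^2\le Lq^\top\Delta z$ [1] and Assumption 1 therefore give $q^\top M^{-1}q\le2q^\top\Delta z$. Monotonicity of $F$ gives $\Delta u^\top(\Delta z-\Delta v)\ge0$. Hence
$$2\langle\Delta v,\Delta z\rangle=2\Delta u^\top\Delta z+2q^\top\Delta z\ge2\Delta u^\top\Delta v+q^\top M^{-1}q.$$
Expanding the last term yields (4). ∎

In particular, $S$ is $(1/2)$-cocoercive for $\langle\cdot,\cdot\rangle$. It follows [1] that $S$ is maximal monotone and 2-Lipschitz, that $I-\alpha S$ is nonexpansive for $\alpha\in[0,1]$, and that $\operatorname{zer}(S)$ is closed and convex.

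### 2.2. Closed curves

For real $2\pi$-periodic Lipschitz curves $a,b$ with Fourier coefficients $\hat a_k,\hat b_k$, let
$$\mathcal D(a,b):=2\pi\sum_{k\in\mathbb Z}|k|\,\hat a_k^*\hat b_k=\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^{2\pi}\frac{(a(t)-a(\tau))^\top(b(t)-b(\tau))}{|e^{\mathrm it}-e^{\mathrm i\tau}|^2}\,dt\,d\tau.\tag{5}$$
This is the classical formula of Douglas [9], and $\mathcal D(a,a)$ equals the Dirichlet integral of the harmonic extension of $a$ to the unit disk. Parseval's identity also gives
$$\oint a^\top db=2\pi\sum_k\mathrm ik\,\hat a_k^*\hat b_k.\tag{6}$$
The kernel in (5) is positive, so two-point inequalities such as (4) pass to $\mathcal D$. The same positivity underlies the Zames–Falb multipliers of control theory [23].

## 3. Convergence results

### 3.1. The hidden objective

A vector field is a gradient when it does no work around closed curves. We show that the work done by $S$ is at most a fixed fraction of the Cauchy–Schwarz bound. Separability enters through the following estimate, an analogue of known bounds for weighted least squares [2, 20].

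**Lemma 3.1.** *Let $D$ be a positive diagonal matrix and $Z=(D+W)^{-1}$. Then $|Z-Z^\top|\le2\chi$.*

*Proof.* Write $D=\operatorname{diag}(P,Q)$. By block inversion, the diagonal blocks of $Z$ are symmetric, and its off-diagonal blocks are $X$ and $-X^\top$, where
$$X=Q^{-1}A(P+A^\top Q^{-1}A)^{-1}=\tfrac12\nabla_A\log\det(P+A^\top Q^{-1}A).$$
By the Cauchy–Binet formula,
$$\det(P+A^\top Q^{-1}A)=\sum_{\#\mathcal I=\#\mathcal J}c_{\mathcal{IJ}}\det(A_{\mathcal{IJ}})^2.$$
Here the $c_{\mathcal{IJ}}>0$ do not depend on $A$, and the empty determinant is 1.

The gradient of $\frac12\det(A_{\mathcal{IJ}})^2$ is zero if $A_{\mathcal{IJ}}$ is empty or singular. Otherwise it is $\det(A_{\mathcal{IJ}})^2A_{\mathcal{IJ}}^{-\top}$, padded with zeros. Thus $X$ is a convex combination of zero and the padded matrices $A_{\mathcal{IJ}}^{-\top}$. Hence $|Z-Z^\top|=2|X|\le2\chi$. ∎

**Lemma 3.2.** *Every closed Lipschitz curve $z(t)$ satisfies*
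$$\Big|\oint\langle Sz,\dot z\rangle\,dt\Big|\le\rho\oint\|Sz\|\,\|\dot z\|\,dt.\tag{7}$$

*Proof.* The proof does not use the existence of a solution.

*Step 1: smoothing.* Each scalar proximal map in (2) is nondecreasing and 1-Lipschitz. Mollify it, multiply it by $1-2\epsilon$, and add $\epsilon$ times the identity. The result has derivative in $[\epsilon,1-\epsilon]$. It is therefore the proximal map of a smooth function whose second derivative lies between two positive constants.

As $\epsilon$ and the mollification width tend to zero, the resulting operators converge to $S$ uniformly on bounded sets, and (7) passes to the limit. So we may assume that $F$ is smooth, Lipschitz and strongly monotone. Then $G=F^{-1}$ is smooth on $\mathbb R^N$, and Lemma 3.1 applies to its Jacobian at every point.

*Step 2: circulation of $G$.* Let $u$ be a trigonometric polynomial curve with harmonic extension $\bar u$. Stokes' theorem and Lemma 3.1 give
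$$\Big|\oint G(u)^\top du\Big|\le2\chi\iint_{\rm disk}|\partial_1\bar u|\,|\partial_2\bar u|\le\chi\,\mathcal D(u,u).\tag{8}$$
The inequality between the outer terms extends to Lipschitz $u$, because its Fourier sums converge uniformly and their derivatives converge in $L^2$.

*Step 3: circulation of $S$.* Give $z$ period $2\pi$, and set
$$v=Sz,\qquad u=Uz,\qquad w=Tz=G(u),\qquad C=\oint\langle v,\dot z\rangle\,dt,\qquad E=\mathcal D(v,Mz).$$
By (4) and (5),
$$\mathcal D(v,Mv)+\mathcal D(u,M^{-1}u)\le2E.$$
Since $\oint\nabla g(x)^\top dx=0$ and $z=w+v$, equation (3) gives $C=\oint u^\top dw+\oint u^\top dv$.

For the first integral, integration by parts, (8) and $M\preceq2I$ give
$$\Big|\oint u^\top dw\Big|\le\chi\,\mathcal D(u,u)\le2\chi\,\mathcal D(u,M^{-1}u)\le4\chi E.$$
For the second, (6) and Young's inequality give
$$\Big|\oint u^\top dv\Big|\le\tfrac12\big(\mathcal D(u,M^{-1}u)+\mathcal D(v,Mv)\big)\le E.$$
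Therefore $|C|\le(K-1)E$.

*Step 4: orthogonality.* Let $\tilde z=\sum_k|k|\hat z_ke^{\mathrm ikt}$, so that $E=\oint\langle v,\tilde z\rangle\,dt$. In the $L^2$ space built on $\langle\cdot,\cdot\rangle$, the functions $\tilde z$ and $\dot z$ have equal norms. They are also orthogonal, because the terms $\pm k$ of $\sum_k\mathrm ik|k|\,\hat z_k^*M\hat z_k$ cancel. Bessel's inequality gives
$$C^2+E^2\le\|v\|_{L^2}^2\|\dot z\|_{L^2}^2.$$
Since $|C|\le(K-1)E$ and $1+(K-1)^2\le K^2$, we obtain $|C|\le\rho\|v\|_{L^2}\|\dot z\|_{L^2}$.

Both sides of (7) are invariant under reparametrization. Given $\epsilon>0$, parametrize a nonconstant curve with speed $\|\dot z\|=c(\|Sz\|+\epsilon)$, where $c$ makes the period $2\pi$. Then
$$\|v\|_{L^2}\|\dot z\|_{L^2}\le c^{-1}\|\dot z\|^2_{L^2}=\oint(\|Sz\|+\epsilon)\|\dot z\|\,dt.$$
Letting $\epsilon\to0$ proves (7). ∎

We now integrate $S$, in the spirit of Rockafellar's construction of a potential from cyclic monotonicity [17].

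**Theorem 3.3 (hidden objective).** *There is a locally Lipschitz function $\Psi:\mathbb R^N\to[0,\infty)$, vanishing exactly on $\operatorname{zer}(S)$, such that for all $z,z',d$,*
$$\Psi(z+d)-\Psi(z)\le\int_0^1\Big(\langle S(z+td),d\rangle+\rho\|S(z+td)\|\,\|d\|\Big)dt,\tag{9}$$
$$|\Psi(z)-\Psi(z')|\le12\,\|z-z'\|\max\{\|Sz\|,\|Sz'\|\}.\tag{10}$$
*In particular, wherever $\Psi$ is differentiable, its gradient for $\langle\cdot,\cdot\rangle$ satisfies $\|\nabla\Psi(z)-Sz\|\le\rho\|Sz\|$.*

*Proof.* Assign to each Lipschitz path $c$ the cost
$$\operatorname{cost}(c)=\int\big(\langle Sc,\dot c\rangle+\rho\|Sc\|\,\|\dot c\|\big)\,dt.$$
Fix $z^*\in\operatorname{zer}(S)$, and let $\Psi(z)$ be the infimum of the cost over paths from $z^*$ to $z$. By Lemma 3.2, closed paths have nonnegative cost. Hence $\Psi$ is finite and $\Psi(z^*)=0$. Concatenating paths gives
$$\Psi(z')\le\Psi(z)+\operatorname{cost}(c)\quad\text{for every path $c$ from $z$ to $z'$}.\tag{11}$$
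Applied to segments, this proves (9), local Lipschitz continuity and the gradient bound. It also shows that $\Psi$ vanishes on the convex set $\operatorname{zer}(S)$.

Next, solve $\dot c=-Sc$ with $c(0)=z$. By (4), $\frac d{dt}\|c-z^*\|^2\le-\|Sc\|^2$. So $c$ is bounded and has a cluster point in $\operatorname{zer}(S)$. Then (11) gives $\Psi(z)\ge(1-\rho)\int_0^\infty\|Sc\|^2dt$, which is positive if $Sz\ne0$.

For (10), put $\delta=\|z-z'\|$ and $r=\max\{\|Sz\|,\|Sz'\|\}$. We may assume that both are positive. Let $\lambda=\delta/r$ and $J=(I+\lambda S)^{-1}$. Both $J$ and $I-J=\lambda SJ$ are nonexpansive.

The segment from $z+\lambda Sz$ to $z'+\lambda Sz'$ has length at most $3\delta$. Its image under $J$ is a path $c:[0,1]\to\mathbb R^N$ from $z$ to $z'$ with
$$\|\dot c(t)\|\le3\delta,\qquad\|Sc(t)\|\le r+3r\min\{t,1-t\}.$$
Its cost in either direction is at most $2\cdot3\delta\cdot\frac74r\le12\delta r$. ∎

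### 3.2. An explicit fixed step size

Write
$$d^k=z^{k+1}-z^k,\qquad \theta=2\kappa\sqrt m\,\alpha,\qquad R_0=\operatorname{dist}(z^0,\operatorname{zer}(S)).$$

**Lemma 3.4.** *For all $t\in[0,1]$, we have $\|d^k+\alpha S(z^k+td^k)\|\le\theta\|d^k\|$.*

*Proof.* Block $i_j$ of the vector on the left equals block $i_j$ of $\alpha\big(S(z^k+td^k)-Sy^{j-1}\big)$. Each block of $z^k+td^k-y^{j-1}$ is $t$ or $t-1$ times that of $d^k$, so this vector has Euclidean norm at most $|d^k|$.

In the Euclidean norm, $S$ is $2\sqrt\kappa$-Lipschitz. Summing squares over the blocks gives the Euclidean bound $2\alpha\sqrt{\kappa m}\,|d^k|$. Returning to $\|\cdot\|$ costs another factor $\sqrt\kappa$. ∎

**Theorem 3.5.** *If $0<\alpha\le\bar\alpha$, then Algorithm 1 satisfies*
$$\Psi(z^k)-\Psi(z^{k+1})\ge\frac1{5K^2}\|Sz^k\|\,\|d^k\|\ge\frac{4\alpha}{25K^2}\|Sz^k\|^2.\tag{12}$$
*Consequently $\sum_k\|Sz^k\|^2\le150K^2R_0^2/\alpha$, and every cluster point is a solution. If $\operatorname{zer}(S)$ is bounded, then $\operatorname{dist}(z^k,\operatorname{zer}(S))\to0$.*

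*Proof.* We have $\theta\le1/(2K)\le1/4$. Let $v_t=S(z^k+td^k)$. Lemma 3.4 implies
$$\langle v_t,d^k\rangle\le-\sqrt{1-\theta^2}\,\|v_t\|\,\|d^k\|,\qquad \tfrac34\|d^k\|\le\alpha\|v_t\|\le\tfrac54\|d^k\|.\tag{13}$$
Thus $\|v_t\|\ge\frac35\|Sz^k\|$ and $\|d^k\|\ge\frac45\alpha\|Sz^k\|$. Moreover,
$$\sqrt{1-\theta^2}-\rho\ge\tfrac12(K^{-2}-\theta^2)\ge\frac3{8K^2}.$$
Substituting these estimates into (9) gives (12). Summing (12) and using $0\le\Psi(z^k)$ and $\Psi(z^0)\le12R_0\|Sz^0\|\le24R_0^2$ gives the bound on the residuals.

In finite dimensions, a maximal monotone operator is locally bounded at any point where its value is nonempty and bounded [18, Chapter 12]. If $\operatorname{zer}(S)$ is bounded, we apply this to $S^{-1}$ at zero. Then $(z^k)$ is bounded, and the last claim follows. ∎

**Corollary 3.6.** *If $f,g,h$ are piecewise linear-quadratic and $0<\alpha\le\bar\alpha$, then $z^k$ converges R-linearly to a solution.*

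*Proof.* The map $S$ is piecewise affine. By Robinson's theorem [16], there is $C$ with $\operatorname{dist}(z,\operatorname{zer}(S))\le C\|Sz\|$ whenever $\|Sz\|$ is small enough. Since $Sz^k\to0$, (10) gives $\Psi(z^k)\le12C\|Sz^k\|^2$ for large $k$. By (12) and (13), the quantities $\Psi(z^k)$, $\|Sz^k\|$ and $\|d^k\|$ all decay geometrically. ∎

The error bound constant affects the rate here, but it does not restrict the step size.

### 3.3. Convergence of the iterates with the explicit step size

Without an error bound, we control the length of the trajectory by dividing it into stages. Let $\alpha\le\bar\alpha$, assume $Sz^0\ne0$, and define
$$r_j=2^{-j}\|Sz^0\|,\qquad k_j=\min\{k:\|Sz^k\|\le r_j\},\qquad\zeta_j=z^{k_j},\qquad\ell_j=\sum_{k_j\le k<k_{j+1}}\|d^k\|.$$
Each $k_j$ is finite by Theorem 3.5. The iteration is stationary once it reaches a solution, so $\sum_j\ell_j=\sum_k\|d^k\|$. For $k_j\le k<k_{j+1}$ we have $\|Sz^k\|>r_j/2$, and (12) gives
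$$\ell_j\le\frac{10K^2}{r_j}\big(\Psi(\zeta_j)-\Psi(\zeta_{j+1})\big).\tag{14}$$

**Assumption 2.** $g(x)=\psi(Bx)$, where $B$ is a matrix and $\psi$ is separable and convex with a Lipschitz gradient.

**Lemma 3.7.** *Under Assumption 2, there are $j_0$ and a summable sequence $(\delta_j)_{j\ge j_0}$ with the following property. For $j\ge j_0$, every $z$ with $\|Sz\|\le r_j$ lies within distance $\delta_j$ of some $z'$ with $\|Sz'\|\le r_{j+1}$.*

*Proof. Step 1: a fully separable form.* Add a dual variable $s'$ for $\psi$, and let $N'$ be the dimension of $w=(x,s,s')$. Let $\tilde W$ be the skew matrix built from $\binom AB$ as $W$ is built from $A$. In the space of pairs $a=(w,\xi)$, let $\mathcal L$ be the graph of $-\tilde W$, and let $\Gamma$ be the graph of the subdifferential of $h(x)+f^*(s)+\psi^*(s')$. Write $\pi a=(x,s)$. There is a constant $C$ such that:

(i) for every $z$, some $a\in\Gamma$ satisfies $\|z-\pi a\|+\operatorname{dist}(a,\mathcal L)\le C\|Sz\|$;

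(ii) every $a\in\Gamma$ satisfies $\|S\pi a\|\le C\operatorname{dist}(a,\mathcal L)$.

For (i), take $w=(Tz,\nabla\psi(Bx))$ and $\xi=(Uz-WTz,\,Bx)$. Then $a\in\Gamma$ by (3), and $\xi+\tilde Ww=(MSz,\,B(x-x^+))$.

For (ii), the vector $(e_1,e_2,e_3)=\xi+\tilde Ww$ is $O(\operatorname{dist}(a,\mathcal L))$, and
$$x=\operatorname{prox}_h(x-B^\top s'-A^\top s+e_1),\quad s=\operatorname{prox}_{f^*}(s+Ax+e_2),\quad s'=\nabla\psi(Bx+e_3).$$
All these maps are Lipschitz, so comparison with (2) proves (ii).

By (i), $\Gamma\cap\mathcal L$ is nonempty. Translate one of its points to the origin, which leaves $\mathcal L$ unchanged and makes $\pi$ affine. Then $\Gamma$ is a product of maximal monotone curves $\Gamma_i\subset\mathbb R^2$ through the origin.

*Step 2: two geometric facts.* Write $b\sqsubseteq a$ if each coordinate of $b$ lies between zero and the same coordinate of $a$. Hoffman's theorem [11] bounds the distance to a nonempty polyhedron by a multiple of the constraint violation, with a constant depending only on the coefficient matrix. The system $b\in\mathcal L$, $b\sqsubseteq a$ has the solution $b=0$. Hence there is $H$ such that
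$$\text{for every $a$, some $b\in\mathcal L$ has $b\sqsubseteq a$ and }|a-b|\le H\operatorname{dist}(a,\mathcal L).\tag{15}$$

Next, the distance to $\Gamma_i$ is nondecreasing along each of the four coordinate half-axes. To see this, let $(\omega,\xi)\in\Gamma_i$ and $0\le t'\le t$. If $\omega\le t'$, this point is no farther from $(t',0)$ than from $(t,0)$. If $\omega>t'$, the curve contains a point $(t',\xi')$ with $0\le\xi'\le\xi$. The other half-axes are symmetric.

Let $X(\tau)$ be the set of $(w,\xi)$ such that each pair $(w_i,\xi_i)$ lies on a coordinate axis and within distance $\tau$ of $\Gamma_i$. By the last fact, $X(\tau)$ is a product of crosses and is closed under passing to $\sqsubseteq$-smaller points. The arms of the crosses have lengths $l_\nu(\tau)\in[0,\infty]$, nondecreasing in $\tau$.

Discard the arms that are infinite for every $\tau>0$. Fix an integer $q$ with $2^q\ge\max\{2,CH,2C\sqrt{N'}\}$, and sum over the remaining arms:
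$$\epsilon_j=\sum_\nu\big(l_\nu(r_{j-q})-l_\nu(r_{j+q})\big).$$
For $j$ beyond some $j_0$, these numbers are finite, and they are summable by telescoping.

*Step 3: halving the residual.* Let $\|Sz\|\le r_j$. Choose $a$ by (i) and $b=(w,\xi)$ by (15). Each pair of $a$ lies in the closed first or third quadrant, so $w_i\xi_i\ge0$. Also $\sum_iw_i\xi_i=-w^\top\tilde Ww=0$. Thus every product vanishes, and $b\in X(r_{j-q})$.

Shorten the coordinates of $b$ to obtain $b'\in X(r_{j+q})$ with $|b-b'|\le\epsilon_j$. Applying (15) to $b'$ gives $b''\in\mathcal L\cap X(r_{j+q})$ with $|b'-b''|\le H\epsilon_j$. Some $a'\in\Gamma$ lies within $\sqrt{N'}\,r_{j+q}$ of $b''$.

By (ii), the point $z'=\pi a'$ has $\|Sz'\|\le r_{j+1}$. Finally, $\|z-z'\|$ is at most a constant times $r_j+\epsilon_j$, which is summable. ∎

**Theorem 3.8.** *Under Assumption 2, if $0<\alpha\le\bar\alpha$, then $\sum_k\|z^{k+1}-z^k\|<\infty$ and $z^k$ converges to a solution.*

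*Proof.* Let $j\ge j_0$ and apply Lemma 3.7 repeatedly, starting from $\zeta_j$. The resulting points form a Cauchy sequence with limit in $\operatorname{zer}(S)$. Summing (10) along them gives $\Psi(\zeta_j)\le12\sum_{i\ge j}r_i\delta_i$. By (14),
$$\ell_j\le120K^2\sum_{i\ge j}2^{j-i}\delta_i,$$
which is summable over $j$. Hence $z^k$ converges, and its limit is a solution by Theorem 3.5. ∎

### 3.4. Arbitrary smooth terms

We now remove Assumption 2. The cone and net argument below follows the theory of self-contracted curves [13], in the form given by Daniilidis, Deville and Durand-Cartagena [8]. Their errors are proportional to chords. Ours are proportional to arc length, which requires an additional induction.

**Lemma 3.9.** *For every $N$ and $\beta\ge1$ there is $\Lambda\ge\beta$ with the following property. Let $\zeta_j$ be points of an $N$-dimensional inner product space, let $\ell_j\ge0$, and let $0\le\theta\le1/(4N\Lambda)$. Suppose that for all $j<l$,*
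$$\ell_j\le\beta\|\zeta_j-\zeta_l\|,\tag{16}$$
$$\|\zeta_{j+1}-\zeta_l\|\le\|\zeta_j-\zeta_l\|+(\theta+3\cdot2^{j-l})\ell_j.\tag{17}$$
*Then $\ell(a,b):=\sum_{a\le j<b}\ell_j\le\Lambda\|\zeta_a-\zeta_b\|$ for all $a<b$.*

*Proof.* Let $\mathcal N$ be a $\frac1{4\sqrt N}$-net of the unit sphere whose size depends only on $N$. For a positive integer $q$, put
$$\Lambda=18\sqrt N\,\beta\,q\,\#\mathcal N\,\exp(3\beta).$$
Fix $q$ so large that $2^{1-q}\Lambda\le1/(4N)$. We use induction on $b-a$.

Let $\Delta=\max_{a\le j\le b}\|\zeta_j-\zeta_b\|$. For $j<b$, (16) and (17) give
$$\|\zeta_{j+1}-\zeta_b\|\le(1+3\beta\,2^{j-b})\|\zeta_j-\zeta_b\|+\theta\ell_j.$$
Iterating this inequality yields
$$\Delta\le\exp(3\beta)\big(\|\zeta_a-\zeta_b\|+\theta\,\ell(a,b)\big).\tag{18}$$

Fix $j\in[a,b)$ with $\ell_j>0$. Consider the chords $c_k=\zeta_k-\zeta_j$ for $k\in(j,b]$ with $k\equiv j\pmod q$. They are nonzero by (16). For two such indices $k<l$, sum (17) from $j$ to $k-1$ and apply the induction hypothesis to $\ell(j,k)$:
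$$\|c_k-c_l\|\le\|c_l\|+(\theta+2^{1-q})\Lambda\|c_k\|\le\|c_l\|+\frac1{2N}\|c_k\|.$$
Squaring shows that the normalized chords have pairwise inner products at least $-1/(2N)$.

Let $c$ be the point of least norm in the convex hull of the normalized chords. By Carathéodory's theorem it is a convex combination of at most $N+1$ of them, so
$$\|c\|^2\ge\frac{1+1/(2N)}{N+1}-\frac1{2N}\ge\frac1{4N}.$$
Every normalized chord has inner product at least $\|c\|$ with $c/\|c\|$. Choose $e(j)\in\mathcal N$ nearest to $c/\|c\|$. Then all the chords satisfy
$$\langle e(j),\zeta_k-\zeta_j\rangle\ge\frac{\|\zeta_k-\zeta_j\|}{4\sqrt N}\ge\frac{\ell_j}{4\sqrt N\beta}.\tag{19}$$
If there are no such chords, choose $e(j)\in\mathcal N$ arbitrarily.

Group the indices $j$ by their residue modulo $q$ and by $e(j)$. Within one group, apply (19) to consecutive members and telescope. The sum of $\ell_j$ over all but the last member is at most $8\sqrt N\beta\Delta$. The last member contributes at most $\beta\Delta$, by (16). With (18), this gives
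$$\ell(a,b)\le9\sqrt N\,\beta\,q\,\#\mathcal N\,\Delta\le\frac\Lambda2\big(\|\zeta_a-\zeta_b\|+\theta\,\ell(a,b)\big).$$
Since $\theta\Lambda\le1$, the claim follows. When $b-a=1$, the argument does not use the induction hypothesis. ∎

**Theorem 3.10.** *For every matrix $A$ with $|A|<1$ there are constants $\alpha^*(A)>0$ and $C(A)$ with the following property. For all $f,g,h$ satisfying Assumption 1, all partitions, orderings and starting points, and every fixed $\alpha\in(0,\alpha^*(A)]$, Algorithm 1 converges to a solution and*
$$\sum_{k=0}^\infty\|z^{k+1}-z^k\|\le C(A)\operatorname{dist}(z^0,\operatorname{zer}(S)).$$

*Proof.* Take $\Lambda$ from Lemma 3.9 with $\beta=120K^2$, and set $\alpha^*=1/(8\kappa N^{3/2}\Lambda)$. Since $m\le N$, we have $\alpha\le\bar\alpha$ and $\theta\le1/(4N\Lambda)$. We may assume $Sz^0\neq0$ and use the stages of Section 3.3.

For $l>j$, (12) and (10) give
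$$\Psi(\zeta_j)-\Psi(\zeta_{j+1})\le\Psi(\zeta_j)-\Psi(\zeta_l)\le12r_j\|\zeta_j-\zeta_l\|.$$
Together with (14), this proves (16).

Lemma 3.4 and the nonexpansiveness of $I-\alpha S$ give, for every $y$,
$$\|z^{k+1}-y\|\le\|z^k-y\|+\alpha\|Sy\|+\theta\|d^k\|.\tag{20}$$
If $k_j\le k<k_{j+1}$, then (13) gives $\alpha\|S\zeta_l\|\le2^{j+1-l}\alpha\|Sz^k\|\le3\cdot2^{j-l}\|d^k\|$. Summing (20) over this stage with $y=\zeta_l$ proves (17).

Now apply Lemma 3.9, and use (20) with $y$ the solution nearest to $z^0$:
$$\ell(0,b)\le\Lambda\|\zeta_0-\zeta_b\|\le\Lambda\big(2R_0+\theta\,\ell(0,b)\big).$$
Since $\theta\Lambda\le1/4$, we obtain $\ell(0,b)\le3\Lambda R_0$ for every $b$. So the iterates converge, and their limit is a solution by Theorem 3.5. ∎

By (13), finite length implies $\sum_k\|Sz^k\|<\infty$. The running minimum of the residuals is then nonincreasing and summable, hence $o(1/k)$.

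**Corollary 3.11.** *In the setting of Theorem 3.8 or Theorem 3.10,*
$$\min_{j\le k}\|Sz^j\|^2=o(1/k^2).$$

## 4. Examples

### 4.1. Robust regression and computed tomography

The two convex test problems of [5] are $\ell_1$ regression and total variation reconstruction. Both have $g=h=0$ and a separable, piecewise linear-quadratic $f$. Whenever $\eta,\gamma$ satisfy Assumption 1, Corollary 3.6 gives linear convergence for every ordering and every $\alpha\le\bar\alpha$. The same holds for all solvable linear and convex quadratic programs.

The number $\chi$ can be very large for a general matrix, but the data inside $g$ do not enter it. Consider
$$\operatorname*{minimize}_x\ \tfrac12|Bx-b|^2+\lambda\|\nabla x\|_1,$$
with the first term as $g$. The two-dimensional difference matrix $\nabla$ is totally unimodular and has norm at most $\sqrt8$. With $\eta=|B|^{-2}$ and $\eta\gamma=1/16$, we get $\chi\le4n$ and $\kappa\le6$. Hence $\bar\alpha\ge1/(432\,n\sqrt m)$, however ill-conditioned $B$ is.

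### 4.2. Divergence

Let $\mathbf 1=(1,1,1)^\top$. For $0<\epsilon\le1/4$, define
$$Q=\epsilon^2I+\tfrac18\mathbf 1\mathbf 1^\top,\qquad A_\epsilon=Q^{1/2}=\epsilon I+a\mathbf 1\mathbf 1^\top.$$
Here $a\in[1/8,1/4]$ and $|A_\epsilon|<3/4$. The $2\times2$ minors of $A_\epsilon$ are $\pm a\epsilon$ and $\epsilon^2+2a\epsilon$, and $|A_\epsilon^{-1}|=1/\epsilon$. So both $1/\chi$ and $\bar\alpha$ are within constant factors of $\epsilon$.

Take $A=A_\epsilon$ and $g=h=0$, and let $f$ be the indicator of $\{0\}$. Assumption 1 holds, and the unique solution is zero.

**Proposition 4.1.** *There is an absolute constant $C_1$ such that, for $C_1\epsilon\le\alpha\le1$, Algorithm 1 with the order $x,s_1,s_2,s_3$ is unbounded from almost every starting point.*

*Proof.* Here $S(x,s)=(As,\,2Qs-Ax)$. Let $E$ be the strictly lower triangular matrix of ones, and let $P=I+\frac\alpha4E$. One epoch is the linear map
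$$x'=x-\alpha As,\qquad P(s'-s)=\alpha Ax'-2\alpha Qs.$$
Suppose that $Ps=\nu Qs$ with $s\neq0$, and that $\omega^2+(2+\alpha)\omega+\nu=0$. Substitution shows that $(-\omega As,s)$ is an eigenvector with eigenvalue $1+\alpha/\omega$. This eigenvalue lies outside the unit disk if $\operatorname{Re}\omega>0$. By the quadratic formula, such a root exists when
$$(\operatorname{Im}\nu)^2>(2+\alpha)^2\operatorname{Re}\nu.\tag{21}$$

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Then $\epsilon^2Q^{-1}P=\Pi P+O(\epsilon^2)$. The matrix $\Pi P$ has the eigenvectors $P^{-1}\mathbf 1$ and $(1,e^{\pm2\pi\mathrm i/3},e^{\mp2\pi\mathrm i/3})$, with eigenvalues $0$ and $1-\frac\alpha8\mp\frac{\mathrm i\alpha}{8\sqrt3}$. Since $\mathbf 1^\top P^{-1}\mathbf 1\ge1$, they form a basis whose condition number is bounded for $\alpha\in[0,1]$.

Apply Gershgorin's theorem in this basis. If $C_1$ is large, the disks are disjoint, and $Q^{-1}P$ has an eigenvalue $\nu$ with
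$$\epsilon^2\nu=1-\frac\alpha8+\frac{\mathrm i\alpha}{8\sqrt3}+O(\epsilon^2).$$
Enlarging $C_1$ gives $\operatorname{Re}\nu\le\epsilon^{-2}$ and $\operatorname{Im}\nu\ge\alpha/(16\epsilon^2)$. Thus (21) holds once $C_1>48$, and the epoch map has spectral radius greater than one. ∎

So the order $1/\chi$ in $\bar\alpha$ is optimal. In particular, the choice $\alpha=1$ used in the experiments of [5] is not safe in general.

**Corollary 4.2.**

(a) *Let $A=\frac34(I\ \ 0)\in\mathbb R^{3\times6}$. For every $\alpha\in(0,1]$ there is a problem with this matrix, satisfying Assumption 1 except for the separability of $h$, on which Algorithm 1 diverges.*

(b) *There is a single separable problem on $\ell^2$, with a unique solution and four blocks, on which every fixed $\alpha\in(0,1]$ gives divergence from some starting point.*

*Proof.* (a) Choose $\epsilon\le\alpha/C_1$ and let
$$V=\begin{pmatrix}\frac43A_\epsilon\\(I-\frac{16}9Q)^{1/2}\end{pmatrix}.$$
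Then $V^\top V=I$ and $AV=A_\epsilon$. Keep $f$ and $g$ as above, let $h$ be the indicator of the range of $V$, and treat $x$ as one block. If $x=V\bar x$ initially, then $(\bar x,s)$ follows the iteration of Proposition 4.1.

(b) Take the orthogonal direct sum of the problems with $\epsilon=1/4,1/5,\dots$, and merge corresponding blocks. Each summand is invariant under the iteration. Given $\alpha$, start in a summand with $C_1\epsilon\le\alpha$. ∎

## 5. Conclusion

For finite-dimensional problems with separable nonsmooth terms, the cyclic primal-dual algorithm is a descent method for a hidden objective. It converges for every ordering with a fixed step size determined by the matrix alone. The conjecture of Chow, Wu and Yin is therefore true for this class, although it is false in general Hilbert spaces.

We leave two questions open. The first is whether the explicit step size $\bar\alpha$ makes the iterates converge for every smooth convex $g$. The second is whether each finite-dimensional nonseparable problem admits some fixed step size of its own.
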